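# Period Collapse of Fractional Degree-two Polytopes of Bidirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional degree-two polytope of a bidirected graph is half-integral, and it is integral exactly when the graph is balanced. In this paper we ask when it is pseudo-integral, that is, when the number of integer points in its $k$-th dilate is a polynomial in $k$. In the full-dimensional case we classify the maximal faces whose affine hulls miss the integer lattice, and we compute the highest Ehrhart term that can depend on the parity of $k$. For a nonbipartite simple graph with $n$ vertices and odd girth $g$, it follows that the periodic part of the Ehrhart function of the fractional stable set polytope has degree exactly $n-g$. For bidirected graphs the periodic part can vanish, and we show that deciding whether it does is $\mathrm{C_=P}$-complete. This holds even for order polytopes cut by one inequality $x_i+x_j\le 1$ and having exactly one nonintegral vertex.

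## 1. Introduction

Bidirected graphs go back to Edmonds and Johnson [12], and Johnson and Padberg [16] used them to encode systems of degree-two inequalities. In a *bidirected graph* $G=(V,A;\partial)$ every arc $a\in A$ has a boundary $\partial a\in\mathbf Z^V$ of the form $v+w$, $-v-w$ or $v-w$ with $v,w\in V$, where $v\ne w$ in the last case. We put $n=|V|$. The *fractional degree-two polytope* $\mathrm{FD2P}(G)$ is defined by

$$\langle\partial a,x\rangle\le\tfrac12\langle\partial a,\mathbf 1_V\rangle\quad(a\in A),\qquad 0\le x(v)\le1\quad(v\in V).\tag{1.1}$$

Order polytopes and fractional stable set polytopes are special cases. Ando [1] proved that $\mathrm{FD2P}(G)$ is half-integral. He also proved that it is integral if and only if $G$ is *balanced*, i.e., every circle has an even number of arcs with boundary $\pm(v+w)$.

By half-integrality and Ehrhart's theorem, the number of integer points in $k\cdot\mathrm{FD2P}(G)$ is

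$$L_G(k)=L_G^+(k)+(-1)^kL_G^-(k),\tag{1.2}$$

where $L_G^\pm$ are polynomials of degree at most $n$. We call $L_G^-$ the *periodic part*, and the polytope *pseudo-integral* if $L_G^-=0$. Balance implies pseudo-integrality, but the converse fails. For example, the unbalanced system

$$x_3-x_1\le0,\quad x_3-x_2\le0,\quad x_3+x_1\le1,\quad x_3+x_2\le1\tag{1.3}$$

has $L_G(k)=\binom{k+3}{3}$. Up to a unimodular map, this is Stanley's example of *period collapse* [18, Section 4.6]. We therefore ask what becomes of Ando's characterization when "integral" is replaced by "pseudo-integral".

This question does not seem to have been considered. Beck and Hlavacek [3] studied the Ehrhart polynomials of signed poset polytopes, which correspond to even $k$. For undirected graphs $L_G$ was studied by Bóna, Ju and Yoshida [6] and by Hamano, Hibi and Ohsugi [14]. The periodic part is computed in [6] for several graphs, but its degree is left undetermined in general.

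For arbitrary half-integral polytopes, a theorem of McMullen [17] bounds this degree by the largest dimension of a face whose affine hull has no integer point. The bound is attained when that face is a facet [4], but otherwise cancellation may occur (see also [10, Remark 2.12]). Woods [19] showed that pseudo-integrality can be decided in polynomial time in fixed dimension.

In Section 2 we assume that $\mathrm{FD2P}(G)$ is full-dimensional. We show that the maximal faces in McMullen's bound come from odd cycles with posets inserted into their edges. We then express the corresponding coefficient of $L_G^-$ through the descent polynomials of these posets. In Section 3 we prove that pseudo-integrality of $\mathrm{FD2P}(G)$ is $\mathrm{C_=P}$-complete under many-one reductions. Thus it is in neither NP nor coNP unless the polynomial hierarchy collapses, whereas balance can be tested in linear time. In Section 4 we determine the degree of $L_G^-$ for all nonbipartite simple undirected graphs.

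## 2. Odd Faces and the Periodic Part

We call the elements of $\pm V$ *literals*. As in [1] we use the coordinates $z=2x-\mathbf 1_V$, and we put $z(-v)=-z(v)$. The *implication graph* of $G$ is the simple directed graph on $\pm V$ with arcs $p\to-q$ and $q\to-p$ whenever $\partial a=p+q$ for some $a\in A$. Then (1.1) becomes

$$z(p)\le z(q)\quad(p\to q),\qquad z(p)\le1\quad(p\in\pm V).\tag{2.1}$$

We call $G$ *acyclic* if its implication graph is acyclic. Reachability is then a partial order on $\pm V$, reversed by $p\mapsto-p$. A small positive multiple $z^\circ$ of the function $p\mapsto|\{q\mid q<p\}|-|\{q\mid q>p\}|$ satisfies (2.1) strictly. Since a directed cycle forces an equation, $G$ is acyclic if and only if $\mathrm{FD2P}(G)$ is full-dimensional.

The question of pseudo-integrality reduces to this case. If a strong component contains both $p$ and $-p$, then $L_G(k)=0$ for all odd $k$ and $L_G(2)>0$, so $L_G^-\neq0$. Otherwise, contracting the strong components gives an acyclic bidirected graph with the same $L_G$.

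For a nonempty face $F$ of $\mathrm{FD2P}(G)$, let $Z(F)$ be the set of $v\in V$ such that $z(v)=0$ throughout $F$. We call $F$ *odd* if $Z(F)\ne\emptyset$. By the results of [1] quoted above, odd faces exist if and only if $G$ is unbalanced. For $Z\subseteq V$, let $K(Z)\subseteq\mathbf R^Z$ be the cone defined by the inequalities $z(p)\le z(q)$ with $p\to q$ and $p,q\in\pm Z$.

**Lemma 2.1:** *Suppose that $G$ is acyclic, $F$ is a nonempty face of $\mathrm{FD2P}(G)$ and $Z=Z(F)$.*

*(i) The affine hull of $F$ contains an integer point $x$ if and only if $F$ is not odd.*

*(ii) If $F$ is odd, then $K(Z)$ contains no line.*

*(iii) If $F$ is a maximal odd face, then the inequalities of (2.1) tight on $F$ are exactly those defining $K(Z)$, and the affine hull of $F$ is $\{z\mid z|_Z=0\}$. Moreover, no coordinate vanishes identically on a nonzero face of $K(Z)$.*

(Proof) Choose $z$ in the relative interior of $F$ with $z(v)\ne0$ for all $v\notin Z$. If $Z=\emptyset$, the sign vector of $z$ satisfies with equality every inequality tight at $z$, so it gives an integer point of the affine hull. If $v\in Z$, then $x(v)=\frac12$ on the affine hull. This proves (i).

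All inequalities defining $K(Z)$ are tight at $z$, and no other tight inequality involves a vertex of $Z$. Hence the equations corresponding to $K(Z)$ by themselves force $z|_Z=0$. This proves (ii).

Let $z'$ be $0$ on $Z$ and $(1-\varepsilon)z+\varepsilon z^\circ$ on $V\setminus Z$. For small $\varepsilon>0$ it satisfies (2.1), and only the inequalities of $K(Z)$ are tight at it. The smallest face containing $z'$ is odd, contains $F$, and has the stated affine hull. If $F$ is a maximal odd face, the two faces coincide. The nonzero faces of $K(Z)$ then correspond to the faces properly containing $F$, and these are not odd. This proves (iii). □

We call $Z\subseteq V$ a *necklace* with *beads* $P_1,\dots,P_r$ if $r$ is odd and there are literals $m_1,\dots,m_r$ (indices modulo $r$) with the following properties.

- Each $P_i$ is a possibly empty subposet of the open interval $(-m_i,m_{i+1})$.
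- The $m_i$ and the elements of the $P_i$ together represent each vertex of $Z$ exactly once.
- The cone $K(Z)$ is described by the following inequalities for $i=1,\dots,r$:

$$-z(m_i)\le z(m_{i+1}),\qquad -z(m_i)\le z(p)\le z(q)\le z(m_{i+1})\quad(p\le q\text{ in }P_i).\tag{2.2}$$

An odd cycle of an undirected graph gives a necklace with empty beads, provided it has no chord. In (1.3) we have $r=1$, and the bead is a two-element antichain.

**Theorem 2.2:** *If $G$ is acyclic and $F$ is a maximal odd face of $\mathrm{FD2P}(G)$, then $Z=Z(F)$ is a necklace.*

(Proof) A literal lying between two literals of $\pm Z$ vanishes on $F$, so it belongs to $\pm Z$. Hence $K=K(Z)$ consists of the vectors that are order-preserving on the subposet $\pm Z$.

Let $M$ be the set of maximal elements of this subposet. For $m\in M$, the vector $e_m$ with values $\pm1$ at $\pm m$ and $0$ elsewhere lies in $K$. Lemma 2.1(ii) gives $M\cap(-M)=\emptyset$, and Lemma 2.1(iii) gives the following.

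$(*)$ If some inequalities valid for $K$ are all tight at one $e_m$, then the corresponding equations do not force any coordinate to be $0$.

Let $H$ be the graph on $M$, with loops allowed, in which $m$ and $m'$ are adjacent when $-m'<m$. Each edge gives a valid inequality $z(m)+z(m')\ge0$. For $p\in\pm Z$ put $M(p)=\{m\in M\mid m\ge p\}$. This set is nonempty, and each of its elements is adjacent to each element of $M(-p)$. Also, $p\le q$ implies $M(q)\subseteq M(p)$.

Suppose that $H$ has a proper coloring by $\pm1$. Then $M(p)$ has a single color $z(p)$, we have $z(-p)=-z(p)$, and comparable literals have equal values. Both $z$ and $-z$ lie in $K$, contrary to Lemma 2.1(ii). Hence $H$ has an odd cycle, possibly a loop.

If an odd cycle missed some $m\in M$, the inequalities of its edges would violate $(*)$. So every odd cycle passes through all of $M$. Any further edge would create a shorter odd cycle, and hence $H$ itself is an odd cycle $m_1,\dots,m_r$.

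If $r=1$, all literals of $\pm Z$ other than $\pm m_1$ lie in $(-m_1,m_1)$. The relations among them are tight at $e_{m_1}$. By $(*)$, no connected component of this open interval contains both $p$ and $-p$. The components therefore come in opposite pairs, and we form $P_1$ by taking one from each pair.

Suppose $r\ge3$, and let $p\in\pm Z$ with $p\notin\pm M$. If $|M(p)|\ge2$, we may number the cycle so that $m_2\in M(-p)$ and $M(p)=\{m_1,m_3\}$. Consider $z(p)\le z(m_1)$, $z(p)\le z(m_3)$ and the inequalities of the $r-2$ edges of the path $m_3,\dots,m_r,m_1$. They are tight at $e_{m_2}$, and as equations they force $z(m_1)=z(m_3)=-z(m_1)$. This contradicts $(*)$.

Thus $M(p)$, and likewise $M(-p)$, is a singleton. Consequently every such $p$ lies in exactly one interval $(-m',m)$ with $m,m'$ adjacent, and two comparable such literals lie in the same interval. Putting $P_i=(-m_i,m_{i+1})$, so that $-P_i=(-m_{i+1},m_i)$, we obtain (2.2). □

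For a finite poset $P$, let $f_P(s)$ be the number of order-preserving maps $P\to\{0,\dots,s\}$, and let $e(P)$ be the number of linear extensions. We recall from [18, Section 3.15] that $f_P$ is a polynomial with leading term $e(P)s^{|P|}/|P|!$, and that

$$E_P(t):=\sum_{s\ge0}f_P(s)t^s=\frac{W_P(t)}{(1-t)^{|P|+1}}.\tag{2.3}$$

Here $W_P$ enumerates the linear extensions by descents with respect to a natural labeling. If $P$ is a chain or is empty, then $W_P=1$.

We also need the local formula of Berline and Vergne [5]. For a rational polyhedron $Q$, let $S(Q)(\xi)$ be the sum of $e^{\langle\xi,x\rangle}$ over its lattice points and $I(Q)(\xi)$ the integral over $Q$, both regarded as meromorphic functions. Integrals and volumes are normalized by the lattice parallel to the affine hull. For a face $F$, let $\mathrm t(Q,F)$ be the image of the tangent cone along $F$ in the quotient by the linear space parallel to $F$, with the projected lattice.

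Fix a rational scalar product on $\mathbf R^V$. Berline and Vergne assign to each rational affine cone $C$ in a rational quotient of $\mathbf R^V$ a function $\mu(C)$, holomorphic near $0$ and invariant under lattice translations of $C$, such that

$$S(Q)=\sum_F\mu(\mathrm t(Q,F))\,I(F)\tag{2.4}$$

for every rational polyhedron $Q$ in any such quotient. Functions on the dual of a quotient are extended by orthogonal projection.

**Theorem 2.3:** *Suppose that $G$ is acyclic and unbalanced, and let $g$ be the minimum of $|Z(F)|$ over the odd faces. Then $\deg L_G^-\le n-g$, and the coefficient of $k^{n-g}$ in $L_G^-$ is*

$$\frac1{2^{g+1}}\sum_F\operatorname{vol}(F)\prod_iW_{P_i}(-1),\tag{2.5}$$

*where $F$ ranges over the odd faces of dimension $n-g$ and the $P_i$ are the beads of $Z(F)$.*

(Proof) Put $Q=\mathrm{FD2P}(G)$ and $\mu_F(k)=\mu(\mathrm t(kQ,kF))(0)$. By half-integrality, $\mu_F(k)$ depends only on the parity of $k$. By Lemma 2.1(i), it is independent of $k$ unless $F$ is odd. Hence (2.4) at $\xi=0$ gives

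$$L_G^-(k)=\tfrac12\sum_{F\text{ odd}}\bigl(\mu_F(2)-\mu_F(1)\bigr)\operatorname{vol}(F)\,k^{\dim F}.\tag{2.6}$$

By Lemma 2.1(iii), the largest dimension of an odd face is $n-g$. Let $F$ be an odd face of this dimension, and put $Z=Z(F)$ and $K=K(Z)$. Then $|Z|=g$, and $\mathrm t(kQ,kF)$ is the cone $C_k=\frac k2\mathbf 1_Z+K$ with lattice $\mathbf Z^Z$.

Apply (2.4) to $C_k$ and multiply by $e^{-k\langle\xi,\mathbf 1_Z\rangle/2}$. The term of every face other than the apex becomes independent of $k$, since the corresponding face of $Q$ is not odd. Therefore

$$\mu(C_2)(\xi)-\mu(C_1)(\xi)=\sum_{z\in K\cap(2\mathbf Z)^Z}e^{\langle\xi,z\rangle/2}-\sum_{z\in K\cap(2\mathbf Z+1)^Z}e^{\langle\xi,z\rangle/2}.\tag{2.7}$$

We evaluate the right-hand side using (2.2). Put $s_i=(z(m_i)+z(m_{i+1}))/2$. Since $r$ is odd, we have $z(m_i)=s_i-s_{i+1}+\dots+s_{i+r-1}$. Thus the possible values of $(z(m_i))_i$ in the two sums correspond bijectively to the vectors $s\in\mathbf Z_{\ge0}^r$, and the sign in (2.7) is $(-1)^{s_1+\dots+s_r}$. For a given $s$ there are $\prod_if_{P_i}(s_i)$ choices for the remaining coordinates.

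At $\xi=-2\varepsilon\sum_im_i$ with small $\varepsilon>0$, the right-hand side of (2.7) is therefore $\prod_iE_{P_i}(-e^{-\varepsilon})$. Letting $\varepsilon\to0$ and using $\sum_i(|P_i|+1)=g$, we get

$$\mu_F(2)-\mu_F(1)=2^{-g}\prod_iW_{P_i}(-1).$$

Substitution into (2.6) completes the proof. □

**Corollary 2.4:** *Suppose that $G$ is acyclic and its implication graph has at most one directed path from any literal to any other. Then $\mathrm{FD2P}(G)$ is pseudo-integral if and only if $G$ is balanced.*

(Proof) Suppose that $G$ is unbalanced. Two incomparable elements of a bead would lie on different paths from $-m_i$ to $m_{i+1}$. Hence all beads are chains, and (2.5) is positive. The converse is Ehrhart's theorem. □

**Corollary 2.5:** *Suppose that $G$ is acyclic and $\mathrm{FD2P}(G)$ has exactly one nonintegral vertex. Then $V$ is a necklace, and $\mathrm{FD2P}(G)$ is pseudo-integral if and only if $W_P(-1)=0$ for some bead $P$.*

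(Proof) All vertices of an odd face are nonintegral, so the given vertex is the only odd face. Lemma 2.1(iii) gives $g=n$, and Theorems 2.2 and 2.3 apply. □

## 3. The Complexity of Deciding Pseudo-integrality

A function is in GapP if it is a difference of two #P functions, and $\mathrm{C_=P}$ is the class of zero sets of GapP functions. GapP is closed under uniform sums and products of polynomially many terms [13]. A standard $\mathrm{C_=P}$-complete problem asks whether a 3-CNF formula has exactly $N_0$ satisfying assignments, with $N_0$ given in binary. A $\mathrm{C_=P}$-complete problem is coNP-hard, and it lies outside the polynomial hierarchy unless the hierarchy collapses (see [8, Section 4.1]).

Corollary 2.5 leads us to the equation $W_P(-1)=0$. Computing $W_P(1)=e(P)$ is #P-complete [7], even for posets of height two [11]. Chan and Pak [8, 9] showed that certain equalities between such counts lie outside the polynomial hierarchy unless it collapses. The idea of doing arithmetic with ratios of these counts appears in [9]. For a many-one reduction we must carry out a whole interpolation inside one poset, and we do this with the logarithmic derivative of $E_P$ at $-1$.

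Put $\Phi_P(\theta)=E_P(-e^\theta)$ and $D=d/d\theta$. We say that $P$ has *type* $(d,\rho)$ if

$$\Phi_P(\theta)=c\,\theta^d\bigl(1+\rho\theta+O(\theta^2)\bigr)\quad\text{for some }c>0.\tag{3.1}$$

Multiplying the coefficient of $t^s$ in $E_P$ by a polynomial $f(s)$ amounts to applying $f(D)$ to $\Phi_P$. We write $\oplus$ for the ordinal sum, $+$ for the disjoint union and $\bullet$ for the one-element poset. Since $W_{P\oplus P'}=W_PW_{P'}$ and $f_{P+\bullet}(s)=(s+1)f_P(s)$, we have

$$E_{P\oplus P'}=E_P\cdot\frac{W_{P'}}{(1-t)^{|P'|}},\qquad \Phi_{P+\bullet}=(D+1)\Phi_P.\tag{3.2}$$

None of the following constructions requires knowing $\rho$ or $\rho'$.

**Lemma 3.1:** *Suppose that $P$ and $P'$ have types $(0,\rho)$ and $(0,\rho')$.*

*(i) For an integer $d\ge0$ and $h\in\frac12\mathbf Z$, we can obtain a poset of type $(d,\rho+h)$ by adding $O(1+d+|h|)$ elements to $P$.*

*(ii) The poset $P\oplus\bullet\oplus P'$ has type $(0,\rho+\rho')$.*

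*(iii) For any integer $c$, we can construct a poset of type $(0,c)$ with $O(\log(2+|c|))$ elements.*

*(iv) By adding $O(1)$ elements to $P$, we can obtain a poset $T$ such that $W_T(-1)$ is a positive multiple of $\rho$.*

(Proof) Let $B$ be the disjoint union of a two-element chain and a point, so that $W_B=1+2t$. By (3.2), taking the ordinal sum with $\bullet$, $B$ or $\bullet+\bullet$ multiplies $\Phi_P$ by

$$\begin{aligned}
1/(1-t)&=\tfrac12\bigl(1-\tfrac12\theta+O(\theta^2)\bigr),\\
(1+2t)/(1-t)^3&=-\tfrac18\bigl(1+\tfrac12\theta+O(\theta^2)\bigr),\\
(1+t)/(1-t)^2&=-\tfrac14\theta\bigl(1-\tfrac12\theta+O(\theta^2)\bigr),
\end{aligned}$$

respectively. We use the third factor $d$ times and adjust the second entry of the type with the first two. If the leading coefficient is negative, we use each of the first two once more. This proves (i). Assertion (ii) follows from $E_{P\oplus\bullet\oplus P'}=E_PE_{P'}$.

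By (3.2), adding an isolated point turns type $(1,\rho-\frac12)$ into type $(0,2\rho)$. So we can double $\rho$, or add $\pm1$ to it, with $O(1)$ elements. The empty poset has type $(0,-\frac12)$, so (i) provides type $(0,0)$, and (iii) follows by binary expansion.

For (iv), pass to type $(0,\rho-1)$ and add an isolated point. Then $\Phi_T(0)=2^{-|T|-1}W_T(-1)$ is a positive multiple of $\rho$. □

We call a poset *two-level* if all its maximal chains have exactly two elements. For such a poset $R$ with $m$ elements we have

$$f_R(s)=\frac{e(R)}{m!}\Bigl(s^m+\frac{3m}2s^{m-1}+\cdots\Bigr).\tag{3.3}$$

Indeed, by reciprocity [18, Section 3.15], for $s\ge3$ the number $(-1)^mf_R(-s)$ counts the strictly order-preserving maps $R\to\{1,\dots,s-1\}$. Lowering the values at the maximal elements by one shows that it equals $f_R(s-3)$. Comparing the coefficients of $s^{m-1}$ gives (3.3).

The next lemma is the main step. It provides two multipliers whose quotient is $e(R)/e(R-v)$.

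**Lemma 3.2:** *Suppose that $v$ is a minimal element of $R$ and that both $R$ and $R-v$ are two-level. Put $m=|R|$, $\alpha=e(R)$, $\beta=e(R-v)$ and $\gamma=\alpha+m\beta$. By adding $O(m)$ elements to a poset of type $(0,\rho)$, we can obtain*

*(a) a poset of type $(0,\rho\gamma/\alpha)$, and*

*(b) a poset of type $(0,\rho\gamma/\beta)$.*

(Proof) For posets $P_1$ and $P_2$, let $T$ be generated by $(P_1\oplus\{u\}\oplus P_2)+R$ and the relations $u<p$ for all $p\in R-v$. Consider the order-preserving maps $T\to\{0,\dots,i+j\}$ that send $u$ to $i$. Their restrictions to $R$ number $f_R(j)$ if the value at $v$ is at least $i$, and $i\,f_{R-v}(j)$ otherwise. Hence

$$f_T(s)=\sum_{i+j=s}f_{P_1}(i)f_{P_2}(j)\bigl(f_R(j)+i\,f_{R-v}(j)\bigr).$$

Writing $\Phi_i=\Phi_{P_i}$, we obtain

$$\Phi_T=\Phi_1\cdot f_R(D)\Phi_2+(D\Phi_1)\cdot f_{R-v}(D)\Phi_2.\tag{3.4}$$

This expression is bilinear, so we may ignore the positive constants in the types of $P_1$ and $P_2$.

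(a) By Lemma 3.1(i), choose $P_1$ of type $(0,\rho)$ and $P_2$ of type $(m,-\frac32)$. Applying (3.3) to $R$ and $R-v$, we have

$$f_R(D)\Phi_2=\alpha\bigl(1-\tfrac32\theta\bigr)+O(\theta^2),\qquad f_{R-v}(D)\Phi_2=m\beta\theta+O(\theta^2).$$

Since $D\Phi_1=\rho+O(\theta)$, equation (3.4) gives $\Phi_T=\alpha+(\gamma\rho-\frac32\alpha)\theta+O(\theta^2)$.

(b) Choose $P_1$ of type $(1,0)$ and $P_2$ of type $(m-1,\rho-\frac32)$. Now

$$f_R(D)\Phi_2=\alpha\rho+O(\theta),\qquad f_{R-v}(D)\Phi_2=\beta\bigl(1+(m\rho-\tfrac32)\theta\bigr)+O(\theta^2).$$

Since $\Phi_1=\theta+O(\theta^3)$, equation (3.4) gives $\Phi_T=\beta+(\gamma\rho-\frac32\beta)\theta+O(\theta^2)$.

In each case one of $P_1,P_2$ is built from the given poset and the other from the empty poset. We finish by applying Lemma 3.1(i) with $d=0$ and $h=\frac32$. □

Let $S_1,\dots,S_l$ be three-element sets with union $U=\{u_1,\dots,u_{3q}\}$, where $q\ge1$. Let $N$ be the number of *exact covers*, i.e., subfamilies that partition $U$.

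For an integer $b\ge2$, let $R_{b,0}$ have maximal elements $1,\dots,l$, each covering $b-1$ minimal elements of its own. Obtain $R_{b,j}$ from $R_{b,j-1}$ by adding $u_j$ below those $i$ for which $u_j\in S_i$. All these posets are two-level, and $e(R_{b,0})=(lb)!/b^l$. Put

$$r_b=e(R_{b,3q})/e(R_{b,0}).\tag{3.5}$$

We recover $N$ from a pole of a rational function. Interpolation of rational functions is also used for counting orderings by Arenas, Schild and Subercaseaux [2].

**Lemma 3.3:** *We can compute in polynomial time rational numbers $y_b$ such that $N=\sum_{b=2}^{3ql+1}y_br_b$.*

(Proof) The volume of the order polytope of $R_{b,3q}$ is

$$\psi(b)=\frac{e(R_{b,3q})}{(lb+3q)!}=\int_{[0,1]^l}\prod_{i=1}^lx_i^{b-1}\prod_{u\in U}\min\{x_i\mid u\in S_i\}\,dx.$$

For a permutation $\pi$ put $w_i(\pi)=|S_{\pi(1)}\cup\dots\cup S_{\pi(i)}|$, with $w_0(\pi)=0$. On the region $x_{\pi(1)}<\dots<x_{\pi(l)}$ the integrand is a monomial in which $x_{\pi(i)}$ has exponent $b-1+w_i(\pi)-w_{i-1}(\pi)$. Successive integration gives

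$$\psi(b)=\sum_\pi\prod_{i=1}^l\frac1{ib+w_i(\pi)}.\tag{3.6}$$

We regard this as a rational function of $b$. The $i$-th denominator vanishes at $b=-3$ if and only if the first $i$ sets are disjoint, which requires $i\le q$. So a summand has a pole of order at most $q$ there, with equality exactly when its first $q$ sets form an exact cover. In that case $w_i(\pi)=3q$ for all $i\ge q$. Each exact cover arises from $q!\,(l-q)!$ permutations, and hence

$$\lim_{b\to-3}(b+3)^q\psi(b)=N\,q!\,(l-q)!\cdot\frac1{q!}\prod_{i=q+1}^l\frac1{3q-3i}=(-3)^{q-l}N.\tag{3.7}$$

The polynomial $\Delta(b)=\prod_{i=1}^l\prod_{j=1}^{3q}(ib+j)$ has a zero of order exactly $q$ at $-3$, and $\Delta\psi$ is a polynomial of degree less than $3ql$. By (3.7), $N$ is an explicit rational multiple of $(\Delta\psi)(-3)$. Lagrange interpolation expresses this value through $\psi(2),\dots,\psi(3ql+1)$, and each $\psi(b)$ is an explicit rational multiple of $r_b$. All these coefficients are computable in time polynomial in $q$ and $l$. □

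**Theorem 3.4:** *Given $S_1,\dots,S_l$ as above and an integer $N_0$ in binary, we can construct in polynomial time a nonempty poset $P$ such that $W_P(-1)$ is a positive multiple of $N-N_0$.*

(Proof) Put $J=\{2,\dots,3ql+1\}$ and $r_1=1$. Clearing denominators in Lemma 3.3, we compute integers $c_b$ and $\kappa>0$ with

$$\sum_{b\in\{1\}\cup J}c_br_b=\kappa(N-N_0).$$

For $b\in J$ and $1\le j\le3q$, let $\gamma_{b,j}$ be the number $\gamma$ of Lemma 3.2 for $(R,v)=(R_{b,j},u_j)$. Applying construction (a) successively for $j=1,\dots,3q$ multiplies $\rho$ by

$$\lambda_b=\prod_{j=1}^{3q}\frac{\gamma_{b,j}}{e(R_{b,j})}>0.$$

Applying construction (b) instead multiplies $\rho$ by $\prod_j\gamma_{b,j}/e(R_{b,j-1})=\lambda_br_b$. Put $\lambda=\prod_{b\in J}\lambda_b$. The algorithm never has to compute these numbers.

For each $b\in\{1\}\cup J$, start from a poset of type $(0,c_b)$. For every $b'\in J$ in turn, apply the sequence of constructions belonging to $b'$, using (b) if $b'=b$ and (a) otherwise. The result has type $(0,\lambda c_br_b)$. Joining these posets by Lemma 3.1(ii) gives type $(0,\lambda\kappa(N-N_0))$, and Lemma 3.1(iv) yields $P$.

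There are polynomially many steps. Each adds polynomially many elements and none duplicates the poset already built, so the construction takes polynomial time. □

For a nonempty poset $P$, let $G_P$ be the bidirected graph on $P\cup\{v_0,v_1,w\}$ of the system

$$x(v_0)\le x(p)\le x(p')\le x(v_1)\quad(p\le p'\text{ in }P),\qquad x(w)\le x(v_1),\qquad x(v_0)+x(w)\le1.\tag{3.8}$$

Without the last inequality, (3.8) defines an order polytope.

**Theorem 3.5:** *Deciding whether $\mathrm{FD2P}(G)$ is pseudo-integral is $\mathrm{C_=P}$-complete under polynomial-time many-one reductions. It remains so for the graphs $G_P$, whose polytopes are full-dimensional and have exactly one nonintegral vertex.*

(Proof) For $k$ given in unary, $L_G(k)$ is a #P function. Since $\deg L_G^+\le n$, we have

$$\delta(k):=\sum_{j=0}^{n+1}(-1)^j\binom{n+1}jL_G(k+j)=(-1)^k\sum_{j=0}^{n+1}\binom{n+1}jL_G^-(k+j).$$

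The last sum is a polynomial of degree at most $n$, and it is zero only if $L_G^-=0$. Hence pseudo-integrality is equivalent to the vanishing of the GapP function $\sum_{k=1}^{n+1}\delta(k)^2$. This proves membership in $\mathrm{C_=P}$.

A strictly order-preserving $x$ with small positive values satisfies the nontrivial inequalities of (3.8) strictly, so $G_P$ is acyclic. Let $F$ be a nonintegral vertex and put $Z=Z(F)$. If $Z$ misses one of $v_0,v_1,w$, then the subgraph induced by $Z$ is balanced, and $K(Z)$ contains a line by [1, Lemma 3.2]. This contradicts Lemma 2.1(ii). Hence $Z$ contains these three vertices, and (3.8) gives $Z=V$. As $G_P$ is unbalanced, $\frac12\mathbf 1_V$ is its unique nonintegral vertex.

Next consider the integer points of the $k$-th dilate with $x(v_0)=i$ and $x(v_1)=i+s=k-j$. Their number is $f_P(s)(s+1+\min\{i,j\})$. Summing over $i,j,s\ge0$, we get

$$\sum_{k\ge0}L_{G_P}(k)t^k=\frac1{(1-t)^2}\Bigl(E_{P+\bullet}(t)+\frac{t^2}{1-t^2}E_P(t)\Bigr).\tag{3.9}$$

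Thus $L_{G_P}^-$ is the constant $2^{-|P|-4}W_P(-1)$, in agreement with (2.5).

Finally, there is a parsimonious reduction from 3-SAT to exact cover by three-element sets [15, Theorem 3.8]. So deciding whether $N=N_0$ is $\mathrm{C_=P}$-hard. We may assume that the sets cover the ground set, since otherwise $N=0$. For the poset $P$ of Theorem 3.4, the polytope $\mathrm{FD2P}(G_P)$ is pseudo-integral if and only if $N=N_0$. □

Since $W_P(-1)$ is a GapP function of $P$, the same reduction gives the following.

**Corollary 3.6:** *It is $\mathrm{C_=P}$-complete to decide whether exactly half of the linear extensions of a naturally labeled poset have an even number of descents.* □

## 4. An Application

Let $G$ be a simple undirected graph, regarded as a bidirected graph with $\partial a=v+w$ for each edge $a=vw$. Then $\mathrm{FD2P}(G)$ is its fractional stable set polytope. Bóna, Ju and Yoshida [6, Theorem 3.6] write the Ehrhart series of this polytope with denominator $(1-t^2)^d(1-t)^{n+1-d}$ for an unspecified $d\ge0$. We determine the least such $d$.

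For an odd cycle $C$, let $F_C$ be the face on which the inequalities of the edges of $C$ are tight. Equivalently, $x(v)=\frac12$ for all $v\in V(C)$.

**Theorem 4.1:** *Suppose that $G$ is a nonbipartite simple graph with $n$ vertices whose shortest odd cycles have length $g$. Then $L_G^-$ has degree exactly $n-g$, and its leading coefficient is*

$$\frac1{2^{g+1}}\sum_C\operatorname{vol}(F_C),\tag{4.1}$$

*where $C$ ranges over the cycles of length $g$. In particular, the Ehrhart series has a pole of order exactly $n-g+1$ at $t=-1$.*

(Proof) Every arc of the implication graph goes from $V$ to $-V$. Hence $G$ is acyclic as a bidirected graph, and all beads are empty.

If $F$ is an odd face, Lemma 2.1(ii) shows that $Z(F)$ induces a nonbipartite subgraph. Thus $|Z(F)|\ge g$, and equality means that $Z(F)$ is the vertex set of a shortest odd cycle. Such a cycle has no chord, so it is determined by its vertex set.

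Conversely, let $C$ be a shortest odd cycle. The vector equal to $\frac12$ on $V(C)$ and $0$ elsewhere lies in $F_C$, so $Z(F_C)=V(C)$. A maximal odd face $F\supseteq F_C$ satisfies $Z(F)\subseteq V(C)$, and hence $Z(F)=V(C)$ and $F=F_C$.

By Lemma 2.1(iii), the odd faces of largest dimension are therefore exactly these $F_C$, and their dimension is $n-g$. Theorem 2.3 gives (4.1), which is positive. □

For example, the octahedral graph has eight triangles, and each $F_C$ is a cube of volume $\frac18$. Hence $L_G^-$ has leading term $k^3/16$, as in the direct computation of [6, Section 2.7].
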